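\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\xs}{\xi^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Cumulative Step-size Adaptation on Quadratic and Morse Functions: Linear Convergence for All Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The CSA-ES is a non-elitist evolution strategy that controls its step-size through the length of a cumulative path. We prove that, for a given dimension and population, there is one setting of the cumulation and damping parameters with which it converges almost surely and linearly on every convex quadratic function, from every initial state. The rate is at least of order $1/\kappa$ for condition number $\kappa$. The same setting works on every strongly convex $C^2$ function that is the sum of a positive definite quadratic and a Lipschitz function. On non-convex Morse functions of this form, the algorithm converges almost surely and linearly to a local minimizer, for a damping that depends on the function only through the relative negative curvature of its saddle points. The parameter thresholds are obtained by compactness and are not explicit.
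\end{abstract}

\keywords{CSA, evolution path, evolution strategies, linear convergence, ill-conditioning, saddle points}

\section{Introduction}

Evolution strategies (ESs) minimize a function $f:\R^n\to\R$ from rankings of its values. At each iteration, $\lambda$ children $X+\sigma\NN(0,I_n)$ are drawn around a parent $X$. A non-elitist ES replaces the parent by a weighted mean of the best children, even when this increases $f$. The standard control of the step-size $\sigma$ is Cumulative Step-size Adaptation (CSA) \cite{ogh,ho}, which has a cumulation parameter $c$ and a damping $d$. Chotard, Auger and Hansen \cite{cah} proved that on linear functions the step-size of the $(1,\lambda)$-CSA-ES grows geometrically, if $\lambda\ge3$ or if $\lambda=2$ and $c<1$. They saw in this a step towards convergence proofs, from arbitrary initial states, on more general functions. Since the function is a black box, such a proof should apply to parameters chosen without knowing it.

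Results of this kind exist for the elitist $(1+1)$-ES, in which $f$ never increases \cite{aagm,mfsa}; its behaviour at saddle points is studied in \cite{gla}. Convergence can also be enforced by adding a sufficient decrease test \cite{dgv}. For CSA, approximate mean-value analyses describe the sphere and the ellipsoid \cite{ab,bh}. The rigorous Markov chain approach, which goes back to \cite{aug}, was carried out for CSA without cumulation by Tour\'e, Auger and Hansen \cite{tah}. They show on smooth scaling-invariant functions that step-size increase on linear functions implies linear convergence \emph{or} divergence, and leave the sign of the rate to simulation. The closest work to ours is by Gissler \cite{gis}. He obtains the sign on convex quadratics, and local convergence with high probability near non-degenerate minimizers. He uses no cumulation, and needs a small learning rate for the parent and a large damping, both depending on the Hessian. CMA-ES, which learns the Hessian, is analyzed on ellipsoidal functions in \cite{thesis}.

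In this paper we treat the algorithm with cumulation and with no learning rate. We show that one choice of $(c,d)$ gives linear convergence on \emph{all} convex quadratics of a given dimension (Theorem~\ref{th:quad}). We then prove almost sure linear convergence to a local minimizer, from every initial state, on a class of multimodal functions (Theorem~\ref{th:morse}). The required $c$ is small and the required $d$ is large, and we do not show that the default values qualify.

The difficulty is that, however $c$ and $d$ are chosen, an ill-conditioned function can have directions that relax as slowly as the path, or more slowly than the step-size. There is no uniform separation of time scales. We prove that with a constant step-size the stationary path is shorter than under random selection, whatever the Hessian. From this we deduce that $f(X_t)$ plus a corrected multiple of $\sigma_t^2$ is a supermartingale (Theorem~\ref{th:descent}). The mechanism found in \cite{cah} keeps $\sigma_t$ from being too small, and so turns this decrease into a linear rate.

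Section~\ref{sec:algo} defines the algorithm and computes its mean step on quadratics. Section~\ref{sec:linear} treats locally linear functions. Sections~\ref{sec:frozen} and~\ref{sec:adapt} study quadratics without and with step-size adaptation. Section~\ref{sec:morse} deals with non-convex functions, and Section~\ref{sec:summary} is a summary.

\paragraph*{Notations}
We write $\E_t$ and $\Pr_t$ for conditioning on the past before the children of iteration $t$ are drawn. Norms are Euclidean or operator norms, and $\NN_{i:\lambda}$ is the $i$th smallest of $\lambda$ independent standard normal variables. We put $\ell_n=\E\|\NN(0,I_n)\|$, so that $n-1<\ell_n^2<n$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n$, $\lambda$, the weights and $c$. A $C^2$ function is \emph{Morse} if its Hessian is invertible at every critical point. A critical point that is not a local minimizer is called a saddle point.

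\section{The $(\mu/\mu_w,\lambda)$-CSA-ES}\label{sec:algo}

Fix $n\ge2$, $\lambda\ge2$, and weights $w_1>w_2\ge\dots\ge w_\lambda\ge0$ with sum one. The $(1,\lambda)$-ES is the case $w_1=1$. For $0<c<1$ let
\[
\mu_w=1/{\textstyle\sum_i}w_i^2,\quad c_w=-{\textstyle\sum_i}w_i\E\NN_{i:\lambda}>0,\quad a=1-c,\quad b=\sqrt{c(2-c)\mu_w}.
\]
The initial state $(X_0,\sigma_0,p_0)\in\R^n\times(0,\infty)\times\R^n$ is arbitrary. At iteration $t$, independent vectors $\xi_{t,i}\sim\NN(0,I_n)$ are sorted by increasing $f(X_t+\sigma_t\xi_{t,i})$, with ties broken by index. The selected step is $\xs_t=\sum_iw_i\xi_{t,i:\lambda}$, and
\[
X_{t+1}=X_t+\sigma_t\xs_t,\qquad p_{t+1}=ap_t+b\xs_t,\qquad
\sigma_{t+1}=\sigma_t\exp\Big(\frac{c}{2d}G(p_{t+1})\Big).
\]
Here $G(p)$ is either $2(\|p\|/\ell_n-1)$, the usual rule, or $\|p\|^2/n-1$, the rule analyzed in \cite{cah}. Both satisfy
\begin{equation}\label{eq:G}
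2(\|p\|/\sqrt n-1)\le G(p)\le\|p\|^2/\ell_n^2-1 .
\end{equation}

The variables $R_t=\max_i\|\xi_{t,i}\|\ge\|\xs_t\|$ are i.i.d.\ with Gaussian tails. By convexity,
\begin{equation}\label{eq:path}
\|p_{t+1}\|^2\le a\|p_t\|^2+2\mu_wR_t^2 .
\end{equation}
Hence each moment of $p_t$ is bounded in $t$, and $\limsup_T\frac1T\sum_{t<T}\|p_t\|^2\le C$ almost surely. Since $\xs_t$ equals one of $\lambda!$ Gaussian vectors, each of its coordinates has a bounded conditional density. Therefore
\begin{equation}\label{eq:var}
\E_t\min(1,[\xs_t]_i^2)\ge\delta,
\end{equation}
with $\delta$ independent of $c$. Finally, suppose that the children are ranked by values within $\epsilon$ of $\ip g{\xi_{t,i}}$, where $g$ is known before sampling. The rearrangement inequality gives
\begin{equation}\label{eq:rearr}
\ip g{\xs_t}\le\|g\|\zeta_t+2\epsilon,\qquad \E_t\zeta_t=-c_w,
\end{equation}
where $\zeta_t$ is the weighted sum of the sorted projections of the $\xi_{t,i}$ on $g/\|g\|$.

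\paragraph{Preliminary results on quadratic functions.}
Let $q$ be a quadratic polynomial with Hessian $H\ne0$. Positive factors do not change rankings, so we normalize $\|H\|=1$. With $g=\nabla q(X_t)/\sigma_t$, the samples are ranked by
\[
Q(z)=\frac{q(X_t+\sigma_tz)-q(X_t)}{\sigma_t^2}=\ip gz+\tfrac12\ip z{Hz}.
\]
Ties have probability zero. So for fixed samples, $\xs$ is almost surely continuous in $(H,g)$ at any given point. By \eqref{eq:rearr},
\begin{equation}\label{eq:D}
D(H,g):=\E Q(\xs)\le C-c_w\|g\| .
\end{equation}
Let $F$ be the distribution function of $Q(z)$ for $z\sim\NN(0,I_n)$. Conditioning on one sample gives $\E\xs=\E[z\Psi(F(Q(z)))]$, where $\Psi(x)=\lambda\sum_iw_i\binom{\lambda-1}{i-1}x^{i-1}(1-x)^{\lambda-i}$. As the weights are non-increasing,
\begin{equation}\label{eq:Psi}
-\Psi'(x)\ge\lambda(\lambda-1)(w_1-w_2)(1-x)^{\lambda-2},\qquad 0\le x\le1 .
\end{equation}

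\begin{lemma}\label{lm:mean}
Let $m,v\sim\NN(0,I_n/2)$ be independent, let $u=g+Hm$, and let $v^\perp$ be the component of $v$ orthogonal to $u$. Then
\begin{equation}\label{eq:mean}
\E\xs=-\E\Big[\omega\frac u{\|u\|}\Big],\qquad
\omega=-\frac{\Psi'(F(Q(m+v^\perp)))}{2\sqrt\pi}\in[0,C].
\end{equation}
Let $H=\mathrm{diag}(h_1,\dots,h_n)$. If $H$ is positive semi-definite, then
\begin{equation}\label{eq:restoring}
g_i\,\E\xs_i\le-\delta\frac{g_i^2}{1+\|g\|}+Ch_i .
\end{equation}
If $h_i<0$, then $(g_i/h_i)\,\E\xs_i\ge0$. The constants do not depend on $c$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:mean} are continuous in $(H,g)$, so we may take $H$ invertible. Then $1/\|u\|$ is integrable. Let $\phi_\epsilon$ be the density of $\NN(0,\epsilon^2)$, let $F_\epsilon=F*\phi_\epsilon$, and let $z'$ be an independent copy of $z$. Gaussian integration by parts gives
\[
\E[z\Psi(F_\epsilon(Q(z)))]=\E\big[\Psi'(F_\epsilon(Q(z)))\,\phi_\epsilon(Q(z)-Q(z'))\,(g+Hz)\big].
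\]
Write $z=m+v$ and $z'=m-v$, so that $Q(z)-Q(z')=2\ip uv$. Integrate first over the component of $v$ along $u$. The result is bounded by $C(1+\|u\|+\|v^\perp\|)/\|u\|$ and tends to $-\omega(u+Hv^\perp)/\|u\|$ as $\epsilon\to0$. The term $Hv^\perp$ contributes nothing, because $Q(m+v^\perp)$ is even in $v^\perp$. This proves \eqref{eq:mean}.

Substituting $g_i=u_i-h_im_i$ gives $g_i\E\xs_i\le-\E[\omega u_i^2/\|u\|]+C|h_i|$. On the event $\|m\|,\|v\|\le1$ we have $\|u\|\le1+\|g\|$, $u_i^2\ge g_i^2/2-h_i^2$ and $Q(m+v^\perp)\le2\|g\|+2$. If $H$ is positive semi-definite with $h_1=1$, then
\[
1-F(2\|g\|+2)\ge\Pr(\ip gz\ge2\|g\|,\ |z_1|>2)\ge\delta .
\]
So $\omega\ge\delta$ on that event by \eqref{eq:Psi}, and \eqref{eq:restoring} follows.

If $h_i<0$, put $Z=g_i/h_i$. Given the other coordinates, $\Psi(F(Q(z)))$ is non-decreasing in $|Z+z_i|$. For every $r\ge0$, the quantity $\E[z_i\ind_{|Z+z_i|>r}]=\phi_1(r-Z)-\phi_1(r+Z)$ has the sign of $Z$. This gives the last claim.
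\qed\end{proof}

\section{Step-size on locally linear functions}\label{sec:linear}

The step-size diverges on linear functions because the path acquires a mean of order $c^{-1/2}$ along the gradient \cite{cah}. We need the contrapositive on arbitrary functions: if the step-size does not grow geometrically, the algorithm must often see curvature.

\begin{proposition}\label{pr:linear}
Let $c\le c_w^2/(4n)$. There is $M\ge1$, independent of $d$ and $f$, with the following property. For $f\in C^1$, let $\TT$ be the set of iterations $t$ such that $\|p_t\|\le M$ and
\begin{equation}\label{eq:curved}
\sup_{\|x-X_t\|\le M\sigma_t}\|\nabla f(x)-\nabla f(X_t)\|\ge\|\nabla f(X_t)\|/M .
\end{equation}
Almost surely, if $\limsup_t\frac1t\ln\sigma_t\le0$, then $\TT$ has lower density at least $1/M$.
\end{proposition}

\begin{proof}
Let $\rho_t=1$ if \eqref{eq:curved} holds and $\rho_t=1/M$ otherwise. Let $e_t$ be the unit vector along $\nabla f(X_t)$, or a fixed unit vector if the gradient vanishes. Then
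\[
\ip{e_t}{\xs_t}\le\zeta_t+2\rho_tR_t(1+R_t),\qquad\|e_{t+1}-e_t\|\le2\rho_t(1+R_t).
\]
Both bounds are trivial if $\rho_t(1+R_t)\ge1$. Otherwise \eqref{eq:curved} fails and $R_t\le M$. The first bound then follows from \eqref{eq:rearr} with $g=e_t$ and $\epsilon=R_t/M$, and the second holds because the gradient changes by a relative amount of at most $1/M$.

It follows that $s_t=-\ip{p_t}{e_t}$ satisfies, with $C$ independent of $M$,
\[
\E_ts_{t+1}-s_t\ge-c\|p_t\|+bc_w-C\rho_t(1+\|p_t\|).
\]
As $s_t$ is bounded in $L^2$, the time average of the left side tends to zero almost surely, by the law of large numbers for martingales. We have $bc_w\ge2c\sqrt n$. If $\limsup\frac1t\ln\sigma_t\le0$, then \eqref{eq:G} shows that the time average of $\|p_t\|$ is asymptotically at most $\sqrt n$. The Cauchy--Schwarz inequality then gives $\liminf_T\frac1T\sum_{t<T}\rho_t^2\ge\delta$, with $\delta$ independent of $M$. The iterations with $\|p_t\|>M$ have upper density at most $C/M^2$. So $\TT$ has lower density at least $\delta-(C+1)/M^2$, which exceeds $1/M$ for large $M$.
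\qed\end{proof}

\section{Length of the path without step-size adaptation}\label{sec:frozen}

With a constant step-size on a quadratic function, the pair $(g_t,p_t)$ follows
\[
g_{t+1}=g_t+H\xs_t,\qquad p_{t+1}=ap_t+b\xs_t .
\]
We call this the \emph{frozen chain}. It cannot be stationary in the presence of negative curvature.

\begin{lemma}\label{lm:transient}
If $H$ has an eigenvalue at most $-\gamma<0$, then from every initial state
\[
\sum_{t<T}\Pr(\|g_t\|\le K)\le C_{\gamma,K}\sqrt T\qquad(K>0,\ T\ge1).
\]
In particular, the frozen chain has no invariant probability.
\end{lemma}

\begin{proof}
Let $h_i\le-\gamma$ and $Z_t=[g_t]_i/h_i$, so that $Z_{t+1}=Z_t+[\xs_t]_i$. Put $s_t=(1+Z_t^2)^{1/2}$. Lemma~\ref{lm:mean}, strict convexity and \eqref{eq:var} give $\E_ts_{t+1}-s_t\ge\delta_{\gamma,K}\ind_{\|g_t\|\le K}$. On $[0,\infty)$, the function $\psi(s)=-\sqrt Te^{-s/\sqrt T}$ satisfies $\psi'(s)\ge e^{-s}$ and $\psi''\ge-1/\sqrt T$. Hence
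\[
\E_t\psi(s_{t+1})-\psi(s_t)\ge\delta'_{\gamma,K}\ind_{\|g_t\|\le K}-C/\sqrt T .
\]
Sum over $t<T$ and use $-\sqrt T\le\psi\le0$.
\qed\end{proof}

For convex quadratics we use a standard result on Markov chains.

\begin{lemma}[{\cite[14.0.1, 14.3.7, 17.4.2]{mt}}]\label{lm:mt}
Let $P$ be a $\varphi$-irreducible aperiodic kernel with $PU\le U-\psi+C\ind_K$, where $U\ge0$ is finite, $\psi\ge1$ and $K$ is a small set. Then $P$ has a unique invariant probability $\pi$, and $\pi(\psi)\le C$. For every bounded measurable $\nu$ there is a function $\hat\nu$, bounded in absolute value by a multiple of $1+U$, such that $\hat\nu-P\hat\nu=\nu-\pi(\nu)$.
\end{lemma}

We also use that an integrable increment $U_{t+1}-U_t$ of a stationary sequence has mean zero, as one sees by truncating $U$.

The next proposition is the heart of the paper. The stiffest direction confines the parent, and so contributes almost nothing to a path with long memory. A soft direction feels a restoring force whose strength fluctuates with the stiff directions. Once these fluctuations are averaged out, it behaves like a reversible process, and stationary reversible processes spread no faster than a random walk \cite{ball}.

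\begin{proposition}\label{pr:short}
There is $c_0\in(0,1)$ with $c_0\le c_w^2/(4n)$, depending only on $n$, $\lambda$ and the weights, such that the following holds. Let $c\le c_0$ and let $H$ be positive semi-definite with $\|H\|=1$. Every stationary frozen chain with $g_t$ in the range of $H$ satisfies $\E\|p_t\|^2<\ell_n^2$.
\end{proposition}

\begin{proof}
Take any sequence of such stationary chains with $c\to0$. Since $\ell_n^2>n-1$, it suffices to show that $\limsup\E\|p\|^2\le n-1$ along a subsequence. We may assume that $H$ is diagonal with $1=h_1\ge\dots\ge h_n$, that its rank $k$ is constant, and that $H\to H^\circ$, of rank $r\ge1$. Limits are taken along this sequence. Constants may depend on $H^\circ$, but not on $c$ or $H$. We omit the time index where possible, and the subscript $i$ denotes a coordinate.

Coordinates $i>k$ are not selected, so $\E p_i^2=1$ for them. For $i\le k$ let $Z_i=g_i/h_i$. Then $Z$ is a Markov chain on $\R^k$ with increments $\xs$. Its next state is a fixed function of the children $Z+\xi_{t,j}$. Their joint density is bounded below on bounded sets, uniformly for bounded $Z$. So compact sets are small, with a common minorizing measure, and the chain is irreducible and aperiodic. Extend it to negative times. Summation by parts gives
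\begin{equation}\label{eq:ema}
p_i=b(Z_i-\bar Z_i),\qquad\text{where }\bar Z_t=c\sum_{j\ge0}a^jZ_{t-1-j}.
\end{equation}
Put $y_i=\sqrt{h_i}Z_i$ and $\bar y_i=\sqrt{h_i}\bar Z_i$. By Jensen's inequality, $\E|\bar y_i|^j\le\E|y_i|^j$ for $j\ge1$. The increments of $y_i$ and of $\bar y_i$ are $O(\sqrt{h_i})$ in every $L^j$.

\emph{Step 1: moments.}
Let $U=\sum_{i\le k}y_i^{2j}/h_i$. By the binomial formula, \eqref{eq:restoring} and $\|g\|\le\|y\|$, its drift is at most
\[
\sum_{i\le k}\big(2j\,y_i^{2j-2}Z_i\,\E_t\xs_i+C(1+y_i^{2j-2})\big)\le C-\delta\|y\|^{2j-1}.
\]
By Lemma~\ref{lm:mt}, each moment of $y$ is bounded along the sequence. For $i\le r$, Eq.~\eqref{eq:ema} now gives $\E p_i^2=O(c)\to0$. It remains to prove $\limsup\E p_i^2\le1$ for $r<i\le k$. Fix such an $i$, and put
\[
h=h_{r+1},\qquad\epsilon=\|H-H^\circ\|\ge h,\qquad Z^\circ=(Z_1,\dots,Z_r).
\]
Let $\Lambda=1$ if $r\ge2$ and $\Lambda=\ln(1/h)$ if $r=1$. In the second case $\epsilon=h$.

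\emph{Step 2: averaging over the stiff directions.}
Let $P^\circ$ be the kernel of the chain $Z$ on $\R^r$ associated with $H^\circ$, and $\pi^\circ$ its invariant law. We claim that for bounded measurable $\nu$ and any fixed polynomial $\Pi$ in $(y_i,\bar y_i)$,
\begin{equation}\label{eq:decor}
\E[\nu(Z^\circ)\Pi]=\pi^\circ(\nu)\,\E\Pi+O(\epsilon^{1/12}).
\end{equation}
Rank the same samples by $Q^\circ(z)=\ip{H^\circ Z}z+\frac12\ip z{H^\circ z}$. By Step~1, $\E|Q(z)-Q^\circ(z)|\le C\sqrt\epsilon$. For two samples $m\pm v$, the difference of the values of $Q^\circ$ is $2\ip{H^\circ(Z+m)}v$. It lies in $[-\tau,\tau]$ with probability at most $C\,\E\min(1,\tau/|Z_1+m_1|)\le C\sqrt\tau$. Taking $\tau=\epsilon^{1/3}$, we see that the two rankings differ with probability $O(\epsilon^{1/6})$. As $Q^\circ$ ignores coordinate $i$, this gives
\begin{equation}\label{eq:neutral}
\mu_w\E(\xs_i)^2\to1 .
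\end{equation}
Lemma~\ref{lm:mt}, applied to $P^\circ$ with $j=1$ in Step~1, provides $\hat\nu$ of at most quadratic growth. Stationarity of $\hat\nu(Z^\circ_t)\Pi_t$ gives $\E[(\hat\nu(Z^\circ_t)-\hat\nu(Z^\circ_{t+1}))\Pi_t]=O(\sqrt h)$. By the Cauchy--Schwarz inequality, replacing $\hat\nu(Z^\circ_{t+1})$ with $P^\circ\hat\nu(Z^\circ_t)$ costs $O(\epsilon^{1/12})$. This proves \eqref{eq:decor}.

\emph{Step 3: the restoring force.}
By \eqref{eq:mean}, with $u=H(Z+m)$,
\begin{equation}\label{eq:W}
\E_t\xs_i=-h_i(WZ_i+W_i),\qquad W=\E_t\frac{\omega}{\|u\|},\quad W_i=\E_t\frac{\omega m_i}{\|u\|}.
\end{equation}
We claim that $W,|W_i|\le C\Lambda$, and that for some bounded continuous $\nu\ge0$,
\begin{equation}\label{eq:Wlim}
W/\Lambda-\nu(Z^\circ)\to0\quad\text{in probability.}
\end{equation}
Let $g'$ and $u'$ collect the coordinates of $g$ and $u$ after the $r$th. We have $\|g'\|\le\sqrt h\|y\|$. If $r\ge2$, then $1/\|u\|$ is conditionally bounded in $L^{3/2}$. So $W$ and $W_i$ are bounded, $W$ is continuous in $(H,g)$ near $H^\circ$, and the claim follows.

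Now let $r=1$. The variable $s=\|u'\|\ge h|Z_2+m_2|$ is independent of $m_1$. The expectation of $1/\|u\|$ over $m_1$ is at most $C(1+\ln^+(1/s))$, whose conditional $L^2$ norm is at most $C\Lambda$. This bounds $W$ and $W_i$.

Consider deterministic states with $Z_1\to z$ and $\|g'\|\le h^{1/4}$. Fix $v$ and $m_2,\dots,m_n$, and integrate $\omega/\|u\|$ over $u_1=Z_1+m_1$. The regions $|u_1|\le\Lambda s$ and $|u_1|\ge1/\Lambda$ contribute $O(\ln\Lambda)$. Between them, $|v_1^\perp|\le\|v\|/\Lambda$, so $Q(m+v^\perp)+Z_1^2/2\to0$ uniformly. For a fresh sample, $Q+Z_1^2/2$ converges in law to $(z+\NN(0,1))^2/2$, which is almost surely positive. Hence $F(Q(m+v^\perp))\to0$ uniformly in this middle region, and the integral equals
\[
(2\nu(z)+o(1))\ln(1/s)+O(\ln\Lambda),\qquad\nu(z)=|\Psi'(0)|\,e^{-z^2}/(2\pi).
\]
Fatou's lemma gives $\liminf W/\Lambda\ge\nu(z)/2$. So for small $h$,
\begin{equation}\label{eq:Wlow}
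W\ge\delta\Lambda\quad\text{whenever }|Z_1|\le1\text{ and }\|g'\|\le h^{1/4}.
\end{equation}
If moreover $\sqrt h/\Lambda^2\le\|g'\|\le\Lambda\sqrt h$, then $\ln(1/s)/\Lambda\to1/2$, and the $L^2$ bound gives $W/\Lambda\to\nu(z)$.

To obtain \eqref{eq:Wlim}, we check that these two bounds on $\|g'\|$ hold with probability tending to one. The upper bound follows from Step~1. For the lower bound, let $L=h^{-1/2}\Lambda^{-2}$. The increment of $(L^2+Z_2^2)^{1/2}$ has mean zero. Its first-order term has mean $O(\Lambda\sqrt h)$ by \eqref{eq:W}. The remainder is non-negative, and by \eqref{eq:var} its mean is at least $\delta\Pr(|Z_2|\le L)/L$. Thus $\Pr(|Z_2|\le L)\le C/\Lambda$, as required.

\emph{Step 4: $\E y_i^4\le C/\Lambda^2$.}
For $r\ge2$ this is Step~1, so let $r=1$. Stationarity of $y_i^2$ and $y_i^4$, together with \eqref{eq:W}, gives
\[
\E[Wy_i^2]\le C,\qquad\E[Wy_i^4]\le C\,\E y_i^2+C\Lambda\sqrt h .
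\]
Step~1 shows that $\Pr(\|g'\|>h^{1/4})=O(h)$. Use \eqref{eq:Wlow}, and \eqref{eq:decor} for the indicator of $[-1,1]$, a set of positive $\pi^\circ$-measure. We get $\E[Wy_i^{2j}]\ge\delta\Lambda(\E y_i^{2j}-Ch^{1/12})$ for $j=1,2$. Hence $\E y_i^2\le C/\Lambda$, and then $\E y_i^4\le C/\Lambda^2$.

\emph{Step 5: conclusion.}
Stationarity of $p_i^2$ and \eqref{eq:ema} give
\[
\E p_i^2=\mu_w\E(\xs_i)^2+2a\mu_w\E[(Z_i-\bar Z_i)\,\E_t\xs_i].
\]
We insert \eqref{eq:neutral} and \eqref{eq:W}, and use $2y_i(y_i-\bar y_i)\ge y_i^2-\bar y_i^2$. This gives the first line of
\begin{align*}
\E p_i^2&\le1-a\mu_w\E[W(y_i^2-\bar y_i^2)]+o(1)\\
&=1-a\mu_w\Lambda\,\E[\nu(Z^\circ)(y_i^2-\bar y_i^2)]+o(1)\\
&=1-a\mu_w\Lambda\,\pi^\circ(\nu)\,(\E y_i^2-\E\bar y_i^2)+o(1)\ \le\ 1+o(1).
\end{align*}
The second line follows from \eqref{eq:Wlim}, Step~4 and the Cauchy--Schwarz inequality, and the third from \eqref{eq:decor}. Altogether, $\limsup\E\|p\|^2\le n-r$.
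\qed\end{proof}

\section{Convergence rate with step-size adaptation}\label{sec:adapt}

From now on $c\le c_0$ is fixed. We construct a Lyapunov function of the form $q(X_t)+\mathrm{const}\cdot\sigma_t^2$, as in the analysis of stochastic trust-region methods \cite{cms}. CSA has no acceptance test, so the function must be corrected, in the manner of the perturbed test function method \cite{ky}. The corrector comes from a standard averaging argument, used for instance in persistence theory \cite{ben}.

\begin{lemma}\label{lm:corrector}
Let $P$ be a Feller kernel on a closed subset of a Euclidean space. Let $\psi$ be continuous, tend to $-\infty$ at infinity, and satisfy $\pi(\psi)<0$ for every invariant probability $\pi$. Then there is a bounded continuous $\chi$ with $\sup(\psi+P\chi-\chi)<0$.
\end{lemma}

\begin{proof}
Let $\psi_T=\max(\psi,-T)$ and $\chi_T=\frac1T\sum_{k<T}\sum_{j<k}P^j\psi_T$. Then
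\[
\psi+P\chi_T-\chi_T\le\frac1T\sum_{k<T}P^k\psi_T .
\]
If no $\chi_T$ works, there are points $x_T$ such that $\pi_T=\frac1T\sum_{k<T}P^k(x_T,\cdot)$ satisfies $\pi_T(\psi_T)\ge-1/T$. These measures are tight, because $\psi$ is bounded above and tends to $-\infty$. A limit point $\pi$ is invariant and has $\pi(\psi_j)\ge0$ for all $j$. So $\pi(\psi)\ge0$, a contradiction.
\qed\end{proof}

Let $P$ now be the kernel of the frozen chain on triples $(H,g,p)$. The matrix $H$ stays constant in time and ranges over \emph{all} symmetric matrices of norm one. This kernel is Feller. Including the singular matrices makes the set of Hessians compact, and this is the source of uniformity in the condition number.

\begin{lemma}\label{lm:A}
There is $A\ge1$ such that $\pi(G+AD)<0$ for every invariant probability $\pi$ of $P$.
\end{lemma}

\begin{proof}
First let $\pi$ be invariant with $\pi(\|g\|)<\infty$, and condition on $H$. By Lemma~\ref{lm:transient}, $H$ is almost surely positive semi-definite. In its eigenbasis,
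\[
Q(\xs_t)=\sum_{h_i>0}\frac{[g_{t+1}]_i^2-[g_t]_i^2}{2h_i}+\sum_{h_i=0}[g_t]_i[\xs_t]_i .
\]
The first sum has mean zero. By \eqref{eq:restoring}, $\pi(D)\le0$, with equality only if $g$ lies almost surely in the range of $H$. In that case $\pi(G)<0$, by Proposition~\ref{pr:short} and \eqref{eq:G}.

Suppose now that $\pi_j(G+jD)\ge0$ for invariant probabilities $\pi_j$, $j\ge1$. By \eqref{eq:path}, each moment of $p$ is bounded under the $\pi_j$, so $\pi_j(D)\ge-C/j$. Then \eqref{eq:D} gives $\pi_j(\|g\|)\le C$. Hence $\pi_j(D)\le0$ and $\pi_j(G)\ge0$. A subsequence converges weakly to an invariant $\pi$ with $\pi(\|g\|)\le C$ and $\pi(G)\ge0$. As $D$ is continuous and bounded above, also $\pi(D)\ge0$. This contradicts the first paragraph.
\qed\end{proof}

We can now state the descent property. For later use, the function that is minimized may differ from the quadratic that measures the progress.

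\begin{theorem}\label{th:descent}
Let $c\le c_0$. There are positive constants $d_0,\theta,\epsilon_0,\delta,C$ with the following property. Let $d\ge d_0$, let $q$ be any quadratic polynomial whose Hessian has norm one, and run the CSA-ES on a measurable $f$. There is a function $S_t$ of the state, with
\[
\sigma_t^2/2\le S_t\le2\sigma_t^2\exp(2\|p_t\|^2/d),
\]
such that $V_t=q(X_t)+\theta dS_t$ satisfies
\begin{equation}\label{eq:descent}
\E_tV_{t+1}\le V_t-\delta S_t
\end{equation}
whenever $f$ and $q$ rank the children of iteration $t$ identically with conditional probability at least $1-\epsilon_0$. At every iteration,
\begin{equation}\label{eq:crude}
\E_tV_{t+1}\le V_t+C\sigma_t(\sigma_t+\|\nabla q(X_t)\|).
\end{equation}
\end{theorem}

\begin{proof}
Let $B=2/c$ and $J_t=G(p_{t+1})+B(\|p_{t+1}\|^2-\|p_t\|^2)$. By \eqref{eq:G} and \eqref{eq:path}, $J_t\le-\|p_t\|^2+CR_t^2$ for any ranking. For the frozen chain, the function $\psi=\E_tJ_t+AD$ is continuous and tends to $-\infty$ at infinity. It has $\pi(\psi)=\pi(G+AD)<0$ for every invariant $\pi$. Lemma~\ref{lm:corrector} gives a bounded continuous $\chi$ and $\delta_1\in(0,1)$ with $\psi+P\chi-\chi\le-2\delta_1$.

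Return to the algorithm. Put $\eta=c/d$, $\theta=1/(Ac)$, $g_t=\nabla q(X_t)/\sigma_t$ and
\[
\chi_t=\chi(H,g_t,p_t),\qquad S_t=\sigma_t^2\exp\big(\eta(B\|p_t\|^2+\chi_t)\big).
\]
The bounds on $S_t$ hold for small $\eta$. With $Y_t=J_t+\chi_{t+1}-\chi_t$ we have
\begin{equation}\label{eq:drift}
\frac A{S_t}(\E_tV_{t+1}-V_t)=\E_t\frac{e^{\eta Y_t}-1}\eta+A\frac{\sigma_t^2}{S_t}\,\E_tQ(\xs_t).
\end{equation}
For small $\eta$ and any ranking, $\E_te^{\eta Y_t}\le\exp(\eta(C_1-\|p_t\|^2))$. Suppose that the rankings agree with probability at least $1-\epsilon_0$. For small $\epsilon_0$, Eq.~\eqref{eq:D} and the Cauchy--Schwarz inequality give $\E_tQ(\xs_t)\le C_2-c_w\|g_t\|/2$. Define $K_1$ and $K_2$ by
\[
K_1^2=C_1+2AC_2+2,\qquad c_wK_2/2=C_2+4C_1+2 .
\]
We distinguish three regions, taking $\eta$ small enough for each.

If $\|p_t\|\ge K_1$, the first term on the right of \eqref{eq:drift} is at most $-2AC_2-1$, and the second is at most $2AC_2$.

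If $\|p_t\|\le K_1$ and $\|g_t\|\ge K_2$, then $S_t\le2\sigma_t^2$. The first term is at most $2C_1$, and the second is at most $-2C_1-1$.

The remaining triples $(H,g_t,p_t)$ lie in a compact set. Take a convergent sequence of them, with $\eta\to0$ and $\epsilon_0\to0$, and use the same samples throughout. Since $g_{t+1}=(g_t+H\xs_t)e^{-\eta G(p_{t+1})/2}$, the next state converges in probability to that of the frozen chain. We also have $|Y_t|+|Q(\xs_t)|\le C(1+R_t^2)$. By dominated convergence, \eqref{eq:drift} tends to $\psi+P\chi-\chi\le-2\delta_1$. So for small $\eta$ and $\epsilon_0$ it is at most $-\delta_1$ on the whole compact set. This proves \eqref{eq:descent}.

For \eqref{eq:crude}, use $Q(\xs_t)\le\|g_t\|R_t+R_t^2$. The first term on the right of \eqref{eq:drift} is at most $2C_1$, and it is negative unless $S_t\le2\sigma_t^2$.
\qed\end{proof}

Combining this with Proposition~\ref{pr:linear} gives our main result on quadratics.

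\begin{theorem}\label{th:quad}
Let $c\le c_0$ and $d\ge d_0$. Let $f$ be a strictly increasing transformation of any non-constant convex quadratic $q$ that is bounded below. Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of its Hessian. From every initial state, $X_t$ converges almost surely to a minimizer $x^\star$, and
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\ln\big(\|X_t-x^\star\|+\sigma_t\big)\le-\frac{\delta_0}{\kappa+d}.
\end{equation}
The constants $c_0$, $d_0$ and $\delta_0>0$ do not depend on $f$.
\end{theorem}

\begin{proof}
We may assume $f=q$, $\|H\|=1$ and $\min q=0$. Then $V_t$ is a non-negative supermartingale. So $\sigma_t$ is almost surely bounded, and $\TT$ has lower density at least $1/M$. By \eqref{eq:curved}, with a factor $4$ to spare,
\begin{equation}\label{eq:adapted}
\|\nabla q(X_t)\|\le4M^2\sigma_t\qquad(t\in\TT).
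\end{equation}
Since $q\le\kappa\|\nabla q\|^2/2$, we get $V_t\le C(\kappa+d)S_t$ for $t\in\TT$. Let $N_t$ be the number of elements of $\TT$ below $t$. By \eqref{eq:descent}, $V_t\exp(\delta N_t/(\kappa+d))$ is a non-negative supermartingale for a suitable $\delta$, and so it is almost surely bounded. Hence
\[
\limsup_{t\to\infty}\frac1t\ln V_t\le-\frac{\delta}{M(\kappa+d)} .
\]
Thus $q(X_t)\to0$, and $\sigma_t$ decays at the claimed rate with $\delta_0=\delta/(2M)$. As $R_t=O(t)$ almost surely, the tail sum $\sum_{s\ge t}\sigma_sR_s$ decays at that rate too. So $X_t$ converges, and this sum bounds $\|X_t-x^\star\|$.
\qed\end{proof}

\section{Study of non-convex functions}\label{sec:morse}

Near a critical point, and at infinity, we compare $f$ with a quadratic model. The comparison near a minimizer is also the starting point of \cite{gis}. Here the errors need only be small at each iteration, since Theorem~\ref{th:descent} tolerates them.

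\begin{lemma}\label{lm:model}
Let $f\in C^1$, let $H$ be symmetric and invertible, and suppose that $\nabla f(x)=Hx+o(\|x\|)$ as $\|x\|\to0$ (respectively, $\infty$). The probability that $f$ and $\frac12\ip x{Hx}$ rank the children of $(X,\sigma)$ differently tends to zero as $\|X\|+\sigma\to0$ (respectively, $\infty$).
\end{lemma}

\begin{proof}
Let $s=\|X\|+\sigma$, and pass to a subsequence with $(X,\sigma)/s\to(\bar X,\bar\sigma)\ne0$. The map $x\mapsto\nabla f(sx)/s$ converges to $x\mapsto Hx$ locally uniformly. So, for both functions, the difference between the values of children $i$ and $j$, divided by $s\sigma$, tends to $\ip{H(\bar X+\bar\sigma(\xi_i+\xi_j)/2)}{\xi_i-\xi_j}$. This limit is almost surely non-zero.
\qed\end{proof}

\begin{theorem}\label{th:morse}
Let $c\le c_0$ and $\gamma\in(0,1]$. There is $d_1(\gamma)\ge d_0$ with the following property. Let $f$ be a Morse function whose Hessian $H$ at each saddle point has an eigenvalue at most $-\gamma\|H\|$, and let $d\ge d_1(\gamma)$. If $f$ has no saddle point, $d\ge d_0$ suffices. Let $\mathcal A$ be the event that $X_t$ converges to a local minimizer $x^\star$ and that \eqref{eq:rate} holds, with $\kappa$ the condition number of $\nabla^2f(x^\star)$. Then, from every initial state:
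\begin{itemize}
\item[(i)] almost surely, $\mathcal A$ occurs or $(X_t)$ is unbounded;
\item[(ii)] if $\nabla f(x)=H_\infty x+o(\|x\|)$ as $\|x\|\to\infty$ for some positive definite $H_\infty$, then $\mathcal A$ occurs almost surely.
\end{itemize}
\end{theorem}

In case (ii) there are finitely many critical points, so a suitable $\gamma$ always exists. This case contains every Morse function that is the sum of a positive definite quadratic and a Lipschitz function.

\begin{proof}
When working near a critical point $x^\circ$, we scale $f$ so that $H=\nabla^2f(x^\circ)$ has norm one, and put $q(x)=\frac12\ip{x-x^\circ}{H(x-x^\circ)}$. Call the state \emph{$r$-close} to $x^\circ$ if $\|X_t-x^\circ\|+\sigma_t\le r$. Near $x^\circ$ we have $\|\nabla^2f\|\le2$ and $\|\nabla q\|\le2\|\nabla f\|$. So for small $r$, \eqref{eq:adapted} holds at $r$-close states. By Lemma~\ref{lm:model}, so does \eqref{eq:descent}.

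\emph{Step 1: local minimizers.}
Let $x^\circ$ be a local minimizer, and choose $v>0$ such that $V_t\le v$ implies $r$-closeness. Stop the process when $V_t>v$. By the maximal inequality for supermartingales, it never stops with probability at least $1-V_0/v$. On that event, the proof of Theorem~\ref{th:quad}, applied to the stopped supermartingales, shows that $\mathcal A$ occurs. So $\Pr_t(\mathcal A)\ge1/2$ when the state is close enough to $x^\circ$ and $\|p_t\|\le M$. By L\'evy's zero-one law, $\Pr_t(\mathcal A)\to0$ almost surely outside $\mathcal A$. Outside $\mathcal A$, such states therefore occur only finitely often.

\emph{Step 2: saddle points.}
Apply Lemma~\ref{lm:transient} with $K=4M^2+1$, and fix $T$ with $C_{\gamma,K}\sqrt T\le T/(4M)$. Consider a run on a quadratic, started with $\|g\|\le4M^2$ and $\|p\|\le M$. By continuity and compactness, there is $d_1(\gamma)$ such that for $d\ge d_1(\gamma)$ the following has probability at least $1-1/(8M)$: during $T$ iterations, $g_t$ stays within distance $1$ of the frozen chain driven by the same samples.

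For each saddle point $x^\circ$, reduce $r$ so that at $r$-close states the rankings by $f$ and $q$ differ with probability at most $1/(16MT)$. Also take $r$ less than half the distance to any other critical point. Then choose $r'<r$ such that an $r'$-close state with $\|p\|\le M$ remains $r$-close for $T$ iterations with probability at least $1-1/(16M)$. This is possible by \eqref{eq:path}.

Call $t\in\TT$ a \emph{visit} if the state is $r'$-close to some saddle point. By \eqref{eq:adapted} and the choices above, the expected number of visits among $T$ iterations starting with a visit is at most $C_{\gamma,K}\sqrt T+T/(4M)\le T/(2M)$. Conditioning on the first visit, the same bound holds for every block of $T$ iterations, given the past. By the law of large numbers for martingales, visits almost surely have upper density at most $1/(2M)$.

\emph{Step 3: a criterion.}
We claim that, almost surely, $\mathcal A$ occurs if both of the following hold:
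\begin{itemize}
\item[(a)] $\limsup\frac1t\ln\sigma_t\le0$;
\item[(b)] after removing a set of density zero from $\TT$, the sequence $X_t$ is bounded and $\sigma_t\to0$ along what remains.
\end{itemize}
Indeed, the remaining set has lower density at least $1/M$ by Proposition~\ref{pr:linear}. Along it, \eqref{eq:curved} forces $\nabla f(X_t)\to0$, so $X_t$ approaches a finite set of critical points. Outside $\mathcal A$, Step~1 shows that all but finitely many of these iterations are visits. This contradicts Step~2.

\emph{Step 4: proof of (i).}
If $\|X_t\|\le j$ and $\sigma_t\ge1/j$, then $\Pr_t(\|X_{t+1}\|>j)$ is at least the probability that all samples have first coordinate above $2j^2$. By the conditional Borel--Cantelli lemma, a bounded run therefore has $\sigma_t\to0$ almost surely. Step~3 applies.

\emph{Step 5: proof of (ii).}
Here constants may depend on $f$ and $d$. The function $f$ is coercive, so it has a minimizer $x^\circ$. Let $\mathcal K\subset\R^n\times(0,\infty)\times\R^n$ be a compact set of states. Consider the deterministic trajectory that starts in $\mathcal K$, jumps to $x^\circ$ and stays there. Along it $p_t\to0$, and hence $\sigma_t\to0$ because $G(0)<0$. Both limits are uniform on $\mathcal K$. The algorithm follows this trajectory as closely as we wish, for any fixed time, if all children fall in a small enough ball around $x^\circ$. This has probability bounded below on $\mathcal K$. By Step~1, $\Pr_t(\mathcal A)$ is bounded below on $\mathcal K$. So outside $\mathcal A$, the state almost surely enters each compact set only finitely often.

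Scale $f$ so that $\|H_\infty\|=1$, and apply Theorem~\ref{th:descent} to $q(x)=1+\frac12\ip x{H_\infty x}$. Call $t$ \emph{far} if $\|X_t\|+\sigma_t>L$. For large $L$, Lemma~\ref{lm:model} gives \eqref{eq:descent} at far iterations. Also, \eqref{eq:curved} fails when $\|X_t\|$ is large and $\sigma_t/\|X_t\|$ is small. So a far $t\in\TT$ has $1+\|X_t\|\le C\sigma_t$, and therefore $V_t\le CS_t$. At iterations that are not far we use \eqref{eq:crude} and $V_t\ge1$.

Let $N_t$ count the far elements of $\TT$ below $t$, and let $\Sigma_t$ be the sum of $\sigma_s$ over the $s<t$ that are not far. We have shown that $V_t\exp(\delta N_t-C\Sigma_t)$ is a non-negative supermartingale, so it is almost surely bounded.

Outside $\mathcal A$ we have $\Sigma_t=o(t)$. Indeed, for each $K$, the step-size tends to zero along the iterations that are not far and have $\|p_s\|\le K$, since the state leaves every compact set. The iterations with $\|p_s\|>K$ have upper density at most $C/K^2$, and each contributes at most $L$. It follows that $\ln V_t=o(t)$ and $N_t=o(t)$ outside $\mathcal A$. Thus (a) and (b) hold there, and Step~3 shows that the complement of $\mathcal A$ is negligible.
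\qed\end{proof}

\section{Summary}\label{sec:summary}

A long cumulative path makes the step-size grow on linear functions \cite{cah}. We have shown that it is also shorter than a random path when a constant step-size has stalled on a convex quadratic, however ill-conditioned. With enough damping, these two properties give almost sure linear convergence on all convex quadratics for one parameter setting, at a rate at least $\delta_0/(\kappa+d)$. They also give almost sure linear convergence to a local minimizer on Morse functions that are asymptotically a positive definite quadratic.

Three questions remain open. First, $c_0$ and $d_0$ are not explicit and may depend badly on $n$, so the default parameters are not covered. Second, the damping that excludes saddle points depends on $\gamma$, and we do not know whether this is necessary. Third, Theorem~\ref{th:morse} bounds the asymptotic rate, but not the time needed to enter the final basin.

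\end{document}
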